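# A short proof of the convergence of three-step iterations for total asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a short, self-contained proof of Zuo's convergence theorems for the three-step mean value iteration. Let $T$ be a continuous total asymptotically nonexpansive self-mapping of a closed convex subset of a uniformly convex Banach space, with a fixed point and summable error sequences. Under Zuo's control conditions on the parameters, the iteration converges to a fixed point: weakly if the space satisfies Opial's condition, and strongly if $T$ is completely continuous. One argument gives both statements, and it quotes no result from fixed point theory. It also shows that the uniform Lipschitz condition and the growth condition on the gauge function are unnecessary.

**KEYWORDS:** three-step mean value iteration, uniform convexity, asymptotic centre, Opial's condition

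## INTRODUCTION

Three-step iterations for variational inequalities were studied by Noor [1]. For asymptotically nonexpansive mappings, Schu [2] analysed a one-step iteration that applies $T^n$ at stage $n$, and Xu and Noor [3] gave a three-step version. Suantai [4] and then Nilsrakoo and Saejung [5, 6] allowed more terms in the averages, which led to the following scheme.

**Algorithm 1** Let $T$ be a self-mapping of a convex set $C$. Starting from $x_1\in C$, put

$$
\begin{aligned}
z_n&=a_nT^nx_n+(1-a_n)x_n,\\
y_n&=b_nT^nz_n+c_nT^nx_n+(1-b_n-c_n)x_n,\\
x_{n+1}&=\alpha_nT^ny_n+\beta_nT^nz_n+\gamma_nT^nx_n+(1-\alpha_n-\beta_n-\gamma_n)x_n,
\end{aligned}\tag{1}
$$

where all nine coefficients are nonnegative.

Zuo [7, Theorems 2 and 3] obtained weak and strong convergence theorems for (1) when $T$ is uniformly Lipschitzian and total asymptotically nonexpansive; Remark 2 lists the hypotheses that his proofs use. His argument first establishes $\|Tx_n-x_n\|\to0$ and then, for weak convergence, applies a demiclosedness principle stated without proof. It uses seven lemmas, of which three are quoted and a fourth has its proof omitted.

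Two papers on other schemes for these mappings are closest to ours in method. Chidume and Ofoedu [8] avoid uniform continuity when one of their mappings is compact, relying on a quoted convexity inequality for the squared norm. Fukhar-ud-din, Kalsoom and Khan [9] avoid compactness by using asymptotic centres, but they assume uniform continuity and pass through $\|Tx_n-x_n\|\to0$. All three papers restrict the growth of the gauge function.

Our purpose is to prove both of Zuo's theorems directly from the definitions. There are three simplifications.

1. We compare each term of an average with the average itself. One triangle inequality then handles any number of terms, and it also carries the limiting distance from $x_{n+1}$ back to $y_n$ and $z_n$. This replaces Lemmas 3 and 4 of [7] and the long estimates in its Lemma 6.
2. We work with $1+\|x-y\|$, which $T^n$ increases by at most a factor $k_n$. No additive errors have to be followed through the three steps.
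3. We prove $\|T^{n+m}x_n-x_n\|\to0$ for each fixed $m$, which takes one line once the steps are known to be small. This identifies the weak cluster points directly, so the passage through $\|Tx_n-x_n\|\to0$ and demiclosedness is not needed.

Several ingredients are known. Lemma 1 is a variant of lemmas of Schu [2] and of Nilsrakoo and Saejung [6]. The subdivision in Lemma 2 is the Corson–Klee argument that uniformly continuous maps on convex sets are Lipschitz for large distances [10, Chapter 1], and the use of tail products there is standard. The absorption of $a_ne_n$ and $c_ne_n$ in Lemma 3 is as in [7], and the index shift with $m=1$ appears in [7, 8]. Lemma 4 uses Edelstein's asymptotic centre method [11], as in [9, 12, 13], together with Opial's uniqueness argument [14].

## PRELIMINARIES

Throughout, $X$ is a real uniformly convex Banach space and $C\subseteq X$ is nonempty, closed and convex. Thus $C$ is weakly closed and, by reflexivity, every bounded sequence has a weakly convergent subsequence. After rescaling, the definition of uniform convexity says that for all $d\geqslant0$ and $\varepsilon>0$ there is $\eta>0$ such that

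$$
\|u\|,\|v\|\leqslant d+\eta\ \text{ and }\ \tfrac12\|u+v\|>d-\eta
\quad\Longrightarrow\quad\|u-v\|<\varepsilon. \tag{2}
$$

(For $d=0$, take $\eta=\varepsilon/3$.) We write $u_n\approx v_n$ when $\|u_n-v_n\|\to0$.

The following class is due to Alber, Chidume and Zegeye [15].

**Definition 1** Let $\{\mu_n\}$ and $\{\nu_n\}$ be nonnegative null sequences, and let the gauge $\zeta:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\zeta(0)=0$. We call $T:C\to C$ *$(\{\mu_n\},\{\nu_n\},\zeta)$-total asymptotically nonexpansive* if

$$
\|T^nx-T^ny\|\leqslant\|x-y\|+\nu_n\zeta(\|x-y\|)+\mu_n\qquad(x,y\in C,\ n\geqslant1).\tag{3}
$$

**Definition 2** A mapping $T:C\to C$ is *completely continuous* if it is continuous and sends bounded sets to relatively compact sets.

**Remark 1** For bounded sequences in $C$, (3) gives $\|T^nu_n-T^nv_n\|\leqslant\|u_n-v_n\|+o(1)$. The same holds with $T^{n+m}$ in place of $T^n$, for fixed $m$.

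## MAIN RESULTS

In Lemmas 2–4, $\{x_n\}$ is generated by Algorithm 1 and we assume the following.

**(A)** The mapping $T:C\to C$ is continuous and $(\{\mu_n\},\{\nu_n\},\zeta)$-total asymptotically nonexpansive, it has a fixed point, and $\sum_n(\mu_n+\nu_n)<\infty$.

**(B)** One of the four control conditions of [7, Lemma 6] holds:

- (i-a) $\liminf\alpha_n>0$, $\ \liminf\beta_n>0$, $\ \limsup(\alpha_n+\beta_n+\gamma_n)<1$ and $\limsup c_n<1$;
- (i-b) $\liminf\alpha_n>0$, $\ \liminf b_n>0$, $\ \limsup(b_n+c_n)<1$ and $\limsup a_n<1$;
- (i-c) $\liminf\alpha_n>0$, $\ \liminf c_n>0$ and $\limsup(b_n+c_n)<1$;
- (ii) $\liminf\beta_n>0$, $\ \liminf a_n>0$ and $\limsup a_n<1$.

**Lemma 1** *Suppose that $\|w_n\|\to d$, where $w_n$ is a convex combination of vectors in $X$ whose largest norm is at most $d+o(1)$. If one of these vectors, $u_n$, has weight $\lambda_n$ with $\liminf\lambda_n>0$, then $u_n\approx w_n$.*

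*Proof:* Write $w_n=\lambda_nu_n+v_n$, so that $\|v_n\|\leqslant(1-\lambda_n)d+o(1)$. Then

$$
\lambda_n\|u_n+w_n\|=\|(1+\lambda_n)w_n-v_n\|\geqslant2\lambda_nd-o(1).
$$

Divide by $\lambda_n$ and apply (2). □

**Lemma 2** *Put $k_n=1+\nu_n\zeta(1)+\mu_n$. Then*

$$
1+\|T^nx-T^ny\|\leqslant k_n(1+\|x-y\|)\qquad(x,y\in C).\tag{4}
$$

*For each fixed point $p$, the limit $d=\lim_n\|x_n-p\|$ exists, and all the points appearing in (1) lie within $d+o(1)$ of $p$.*

*Proof:* Cut the segment $[x,y]$ into at most $1+\|x-y\|$ pieces of length at most $1$. Adding (3) over the pieces gives $\|T^nx-T^ny\|\leqslant\|x-y\|+(k_n-1)(1+\|x-y\|)$, which is (4).

The function $D(x)=1+\|x-p\|$ is convex, and $D(T^nx)\leqslant k_nD(x)$ by (4). So $D$ is at most $k_n^iD(x_n)$ at every point in the $i$th line of (1), for $i=1,2,3$. In particular, $D(x_n)\prod_{j\geqslant n}k_j^3$ is nonincreasing. These products are finite and tend to $1$, because $\sum_j(k_j-1)<\infty$. Hence $D(x_n)$ converges, and the last assertion follows from $k_n\to1$. □

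**Lemma 3** *For each fixed $m\geqslant0$, we have $T^{n+m}x_n\approx x_n$.*

*Proof:* Take $p$ and $d$ as in Lemma 2. With $p$ as the origin, Lemma 1 applies to the average $x_{n+1}$. If $\liminf\alpha_n>0$, it gives $T^ny_n\approx x_{n+1}$, so by Remark 1

$$
d=\lim_n\|T^ny_n-p\|\leqslant\liminf_n\|y_n-p\|.
$$

Thus $\|y_n-p\|\to d$, and Lemma 1 applies to the average $y_n$ too. In the same way, it applies to $z_n$ if $\liminf\beta_n>0$.

Put $e_n=\|T^nx_n-x_n\|$. Lemma 1 and Remark 1 now give the following in the four cases of (B).

- (i-a) $T^ny_n\approx T^nz_n\approx x_{n+1}\approx x_n$, so $e_n\leqslant\|x_n-y_n\|+o(1)\leqslant c_ne_n+o(1)$.
- (i-b) $T^nz_n\approx y_n\approx x_n$, so $e_n\leqslant\|x_n-z_n\|+o(1)=a_ne_n+o(1)$.
- (i-c) $T^nx_n\approx y_n\approx x_n$.
- (ii) $T^nx_n\approx z_n\approx x_n$.

In every case $e_n\to0$. By Remark 1, $u_n\approx x_n$ therefore implies $T^nu_n\approx x_n$ for $u_n\in C$. The three lines of (1) give in turn $z_n\approx x_n$, $y_n\approx x_n$ and $x_{n+1}\approx x_n$. Hence $x_{n+m}\approx x_n$, and

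$$
T^{n+m}x_n\approx T^{n+m}x_{n+m}\approx x_{n+m}\approx x_n.\qquad\square
$$

We use *Opial's condition* in the non-strict form given in [7]: whenever $u_j\to u$ weakly in $X$,

$$
\limsup_j\|u_j-u\|\leqslant\limsup_j\|u_j-v\|\qquad\text{for all }v\in X.\tag{5}
$$

The usual strict form implies this one.

**Lemma 4** *If every weakly convergent subsequence of $\{x_n\}$ satisfies (5), then $\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof:* Let $x_{n_j}\to u\in C$ weakly, and put $r(v)=\limsup_j\|x_{n_j}-v\|$. Given $\varepsilon>0$, take $\eta$ from (2) with $d=r(u)$. Then

$$
r(v)<r(u)+\eta\quad\Longrightarrow\quad\|u-v\|<\varepsilon.\tag{6}
$$

Indeed, $r(\frac{u+v}2)\geqslant r(u)$ by (5), so (2) applies to $x_{n_j}-u$ and $x_{n_j}-v$ for some large $j$.

Lemma 3 gives $T^m(T^nx_n)\approx x_n\approx T^nx_n$. Hence, by (4), for each $m\geqslant1$,

$$
1+r(T^mu)=1+\limsup_j\|T^m(T^{n_j}x_{n_j})-T^mu\|\leqslant k_m(1+r(u)).
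$$

Since $k_m\to1$, (6) shows that $T^mu\to u$. By continuity, $Tu=\lim_mT^{m+1}u=u$.

Let $u'$ be the weak limit of another subsequence, with corresponding function $r'$. Both $u$ and $u'$ are fixed points, and $r=r'$ at fixed points by Lemma 2. So (5) gives $r(u')=r'(u')\leqslant r'(u)=r(u)$, and $u'=u$ by (6). The bounded sequence $\{x_n\}$ thus has exactly one weak subsequential limit, and so converges weakly to it. □

**Theorem 1** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space satisfying Opial's condition. Assume (A) and (B). Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a fixed point of $T$.*

*Proof:* Opial's condition supplies the hypothesis of Lemma 4. □

**Theorem 2** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space. Assume (A) and (B), and let $T$ be completely continuous. Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to a fixed point of $T$.*

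*Proof:* By Lemmas 2 and 3, $\{T^nx_n\}$ is bounded and $x_n\approx T(T^nx_n)$, so $\{x_n\}$ is relatively compact. Each weakly convergent subsequence therefore converges in norm, and satisfies (5) with left side $0$. By Lemma 4, the whole sequence converges weakly, and hence in norm, to a fixed point. □

**Remark 2** Theorems 1 and 2 contain Theorems 2 and 3 of [7], read with the hypotheses that their proofs invoke. The printed statements omit the following:

- the existence of a fixed point;
- the summability of $\{\mu_n\}$ and $\{\nu_n\}$ and the bound $\zeta(t)\leqslant M^*t$, which enter through Lemma 2 of [7];
- condition (B), which enters through Lemma 6 of [7];
- for strong convergence, complete continuity, which the proof of Theorem 3 of [7] uses explicitly.

We have added nothing to this list. We have removed the bound on $\zeta$, and weakened the uniform Lipschitz condition $\|T^nx-T^ny\|\leqslant L\|x-y\|$ to continuity.

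Taken literally, the printed statements are false. On $\mathbb R$, the mapping $Tx=x+1$ has no fixed point. For $Tx=-x$ with all parameters zero, the iteration stays at $x_1$, which need not be fixed. The next example shows that complete continuity cannot be omitted either. It plays no part in the proofs above.

**Example 1** We combine the extension method of Genel and Lindenstrauss [16] with a Gaussian curve, as used by Bauschke and Tung [17]. In $X=C=L^2(\mathbb R)$, let $g(t)$ be the unit vector $\tau\mapsto\pi^{-1/4}e^{-(\tau-t)^2/2}$. Then $\langle g(t),g(t')\rangle=e^{-(t-t')^2/4}$, $\|g''(t)\|=\sqrt3/2$, and $g(t)\to0$ weakly as $t\to\infty$.

The rules $T0=0$ and $Tg(t)=g(\log(e^t+1))$ define a nonexpansive mapping on $\{0\}\cup g(\mathbb R)$. Extend it to $X$ by the Kirszbraun–Valentine theorem [18], which says that a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Then (A) holds with $\mu_n=\nu_n=0$.

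For $K\geqslant1$, put

$$
s_n=K+\tfrac14n(n-1),\qquad t_n=\log s_n,\qquad h_n=\log(1+n/s_n),\qquad\lambda_n=\frac{t_{n+1}-t_n}{h_n}.
$$

Then $0<\lambda_n<1$, $\lambda_n\to\frac12$ and $T^ng(t_n)=g(t_n+h_n)$. Since $h_n\leqslant n/s_n$, dominated convergence lets us fix $K$ with $\sum_nh_n^2\leqslant\frac14$.

Take $x_1=g(t_1)$, $\alpha_n=\beta_n=\lambda_n/2$, and all other parameters zero. Condition (i-a) holds, and $x_{n+1}=(1-\lambda_n)x_n+\lambda_nT^nx_n$. Nonexpansiveness and Taylor's formula for $g$ at $t_{n+1}$ give

$$
\|x_{n+1}-g(t_{n+1})\|\leqslant\|x_n-g(t_n)\|+h_n^2,
$$

so $\|x_n-g(t_n)\|\leqslant\frac14$ for all $n$. Hence $\|x_n\|\geqslant\frac34$, whereas any weak limit of $\{x_n\}$ has norm at most $\frac14$. The sequence does not converge strongly.
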